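\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ahat}{\widehat A}
\newcommand{\Fhat}{\widehat F}
\newcommand{\diag}{\operatorname{diag}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{Recovery of Spatial Association Axes:\\Short Proofs for Two Blocks, Several Blocks, and Deflation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Association axes fitted to spatially linked data are affected by both sampling error and incomplete optimization. Miao, Qu and Zhang bounded these effects for spatial kernel restricted canonical correlation analysis (skrCCA). We give a shorter proof of their recovery theorem, with the same constants and a weaker population assumption. Lowering the first singular value of each pair matrix to the second leaves a remainder that already favors the true directions and can be discarded. A single displayed inequality then proves multiblock recovery at every order, with no preliminary analysis of the population problem. For two blocks, adding an elementary residual estimate to its mirror image proves the subspace bound without Weyl's inequality, a smallness condition, or a case distinction. The multiblock argument also shows that, for a fixed model, the error of each deflated component is linear in the matrix error.
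\end{abstract}

\section{Introduction}
When several kinds of multivariate observations are recorded at different sites, spatial weights can take the place of a pairing between them. This idea appears in spatial ordination \citep{Wartenberg1985,Dray2002} and underlies skrCCA, whose statistical theory was developed by \citet{MQZ2026}, cited below as MQZ. The method selects one direction in each data block so as to maximize a weighted sum of cross-associations. Interpreting the result requires a bound on the distance between the fitted and population directions.

MQZ do not label any one result as their main theorem. We take it to be the recovery theorem that answers their organizing question. In the notation defined below, it states that
\begin{equation}
\sum_bD_b\sin^2\angle(u_b,\lambda_b)\le4\Delta+2\eta,
\label{eq:main}
\end{equation}
where $\Delta$ measures matrix error, $\eta$ measures optimization error, and $D_b$ is the population association available to block $b$. This is their Theorem~6.3 for a rank-one population and their Corollary~7.5 for a component of any order. We prove both, together with the two-block counterpart for subspaces, their Theorem~4.1.

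The established route to a bound such as \eqref{eq:main} has two stages. One proves that the population objective falls off quadratically from its maximum, and then transfers this property to the sample objective. \citet[Lemma~4.2 and Corollary~4.1]{VuLei2013} proceed this way for principal subspaces, and \citet{GaoMaZhou2017} use a rectangular curvature inequality in sparse canonical correlation analysis. MQZ carry out both stages twice, first with a sum-of-squares identity and then with an expansion in latent-factor coordinates. For subspaces, the usual route combines a $\sin\Theta$ theorem \citep{Wedin1972} with Weyl's inequality and handles large perturbations separately; \citet[Appendix~E]{Duchi2022} give the symmetric version.

Our multiblock proof evaluates one sample pair matrix at the true and fitted directions, subtracts, and sums over pairs. For the rank-one model alone, this abridges an argument of MQZ that was already short, and the gain is small. The larger saving is that the same step proves the theorem at every order. No result of MQZ and no perturbation theorem is used in our proofs.

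Section~\ref{sec:setting} fixes notation. Sections~\ref{sec:two} and~\ref{sec:multi} give the two-block and multiblock proofs, which are independent of each other. Section~\ref{sec:deflation} applies the latter to deflation, and Section~\ref{sec:discussion} compares the arguments and states their scope.

\section{Pair association matrices}
\label{sec:setting}
Recovery depends on the data only through the pair matrices and their errors. The spatial model can therefore be set aside once these have been defined.

There are $B\ge2$ blocks, with data matrices $X_b\in\R^{n_b\times p_b}$. A spatial kernel $K_{bc}$ of total mass $\kappa_{bc}>0$ gives the pair matrix $\Ahat_{bc}=X_b^\top K_{bc}X_c/\kappa_{bc}$, whose population target is $A^0_{bc}$. Our results are deterministic and do not use this form of $\Ahat_{bc}$. Write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Given weights $w_{bc}=w_{cb}\ge0$, put
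\begin{equation}
\Fhat(u)=\sum_{b<c}w_{bc}\,u_b^\top\Ahat_{bc}u_c,\qquad
E_{bc}=\Ahat_{bc}-A^0_{bc},\qquad
\Delta=\sum_{b<c}w_{bc}\|E_{bc}\|.
\label{eq:objective}
\end{equation}
Pairs of weight zero are omitted throughout, and scalars indexed by a pair are symmetric in the two indices. A point $u=(u_1,\ldots,u_B)$ is \emph{feasible} if every $u_b\in\R^{p_b}$ is a unit vector. The maximum of $\Fhat$ over feasible points is $\Fhat^\star$.

For unit vectors, $\sin^2\angle(x,y)=1-(x^\top y)^2$. For matrices $U,\widehat U$ with $k$ orthonormal columns each, the largest principal angle satisfies
\begin{equation}
\|\sin\Theta(\widehat U,U)\|^2
=1-\sigma_{\min}(U^\top\widehat U)^2
=\|(I-UU^\top)\widehat U\|^2.
\label{eq:sine}
\end{equation}
The first equality is the definition and the second is Pythagoras' theorem. Since $U^\top\widehat U$ is square, this quantity is symmetric in $U$ and $\widehat U$.

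\section{Two-block stability}
\label{sec:two}
With two blocks, the fitted axes are singular vectors. Neither the subspace distance nor the norm of the error changes when sample and population are interchanged. This symmetry removes the need to locate the sample singular values.

Drop the pair index, so that $\Ahat=A^0+E\in\R^{p\times q}$, and fix any singular value decompositions of the two matrices. Their singular values $\sigma_j$ and $\widehat\sigma_j$ are in decreasing order and are set to zero for $j>\min(p,q)$. For $1\le k\le\min(p,q)$, let $U_k,V_k$ and $\widehat U_k,\widehat V_k$ hold the first $k$ singular vectors. Put $\delta_k=\sigma_k-\sigma_{k+1}$ and $\widehat\delta_k=\widehat\sigma_k-\widehat\sigma_{k+1}$.

\begin{theorem}[Stability in terms of both gaps]
\label{thm:two}
Let $s=\max\{\|\sin\Theta(\widehat U_k,U_k)\|,\|\sin\Theta(\widehat V_k,V_k)\|\}$. Then
\begin{equation}
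(\delta_k+\widehat\delta_k)\,s\le2\|E\|.
\label{eq:two}
\end{equation}
\end{theorem}
\begin{proof}
Let $P=I-U_kU_k^\top$ and $Q=I-V_kV_k^\top$. The matrix $PA^0=PA^0Q$ has norm $\sigma_{k+1}$, and
\[
P\widehat U_k\diag(\widehat\sigma_1,\ldots,\widehat\sigma_k)
=P\Ahat\widehat V_k=(PA^0)(Q\widehat V_k)+PE\widehat V_k.
\]
Taking norms and using \eqref{eq:sine} gives $\widehat\sigma_k\|P\widehat U_k\|\le\sigma_{k+1}s+\|E\|$. Transposing both matrices gives the same bound for $\widehat\sigma_k\|Q\widehat V_k\|$. Hence $(\widehat\sigma_k-\sigma_{k+1})s\le\|E\|$. Interchanging $A^0$ and $\Ahat$ gives $(\sigma_k-\widehat\sigma_{k+1})s\le\|E\|$. Add the last two inequalities.
\end{proof}

For $\delta_k>0$, dropping $\widehat\delta_k$ yields $s\le2\|E\|/\delta_k$. This is Theorem~4.1 of MQZ, without its hypothesis $\|E\|\le\delta_k/2$. Dropping $\delta_k$ instead yields $s\le2\varepsilon/\widehat\delta_k$ whenever $\|E\|\le\varepsilon$ and $\widehat\delta_k>0$, which improves the bound $2\varepsilon/(\widehat\delta_k-2\varepsilon)$ in their Corollary~4.2.

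The residual computation is a form of Wedin's argument \citep[see][Section~2.4.3]{Chen2021}. Both inequalities that we add are recorded, for positive mixed gaps, by \citet[Theorem~3.5]{LyuWang2020}. The simplification lies in adding them before dividing, so that the signs of the mixed gaps never matter.

\section{Multiblock identifiability and stability}
\label{sec:multi}
Part of a population pair matrix pulls the fit toward the true directions. The rest is harmless as long as it prefers no other directions to them. Stating the model in these terms makes a separate population theorem unnecessary.

\subsection{Coherent leading directions}

\begin{assumption}[Rank-one signal with an aligned remainder]
\label{ass:coherent}
There are unit vectors $\lambda_1,\ldots,\lambda_B$ such that, for every pair,
\begin{equation}
A^0_{bc}=\theta_{bc}\lambda_b\lambda_c^\top+N_{bc},\qquad
\theta_{bc}\ge0,\qquad
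\lambda_b^\top N_{bc}\lambda_c=\|N_{bc}\|.
\label{eq:model}
\end{equation}
\end{assumption}

The rank-one model of MQZ is the case $N_{bc}=0$, $\theta_{bc}>0$. More generally, suppose that each $A^0_{bc}$ has a singular value decomposition with leading pair $(\lambda_b,\lambda_c)$, and let $\theta_{bc}$ be its first gap $\sigma_1-\sigma_2$. Then $N_{bc}$ has the same singular vectors and the singular values $\sigma_2,\sigma_2,\sigma_3,\ldots$, so \eqref{eq:model} holds. This subtraction is the classical Hotelling deflation, stopped when the first two singular values meet.

\subsection{Recovery from an approximate maximizer}
Define the edge weights $a_{bc}=w_{bc}\theta_{bc}$ and degrees $D_b=\sum_{c\ne b}a_{bc}$. For feasible $u$, write
\[
t_b=\lambda_b^\top u_b,\qquad L(u)=\sum_{b<c}a_{bc}(1-t_bt_c).
\]

\begin{theorem}[Multiblock recovery]
\label{thm:main}
Under Assumption~\ref{ass:coherent}, every feasible $u$ with $\Fhat^\star-\Fhat(u)\le\eta$ satisfies
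\begin{equation}
\sum_bD_b\sin^2\angle(u_b,\lambda_b)\le2L(u)\le4\Delta+2\eta.
\label{eq:recovery}
\end{equation}
\end{theorem}
\begin{proof}
For each pair, \eqref{eq:model} gives
\begin{equation}
\lambda_b^\top\Ahat_{bc}\lambda_c-u_b^\top\Ahat_{bc}u_c
=\theta_{bc}(1-t_bt_c)
+\underbrace{\|N_{bc}\|-u_b^\top N_{bc}u_c}_{\ge\,0}
+\underbrace{\lambda_b^\top E_{bc}\lambda_c-u_b^\top E_{bc}u_c}_{\ge\,-2\|E_{bc}\|}.
\label{eq:pair}
\end{equation}
Summing with weights $w_{bc}$ yields $\eta\ge\Fhat(\lambda)-\Fhat(u)\ge L(u)-2\Delta$. The first inequality in \eqref{eq:recovery} is $2t_bt_c\le t_b^2+t_c^2$, summed with weights $a_{bc}$.
\end{proof}

Taking $N_{bc}=0$ proves Theorem~6.3 of MQZ. Any upper bound on the optimization gap may serve as $\eta$, including their computable choice
\[
\overline\eta(u)=\min\Bigl\{\tfrac B2\lambda_{\max}(\mathcal A),\ \sum_{b<c}w_{bc}\|\Ahat_{bc}\|\Bigr\}-\Fhat(u).
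\]
Here $\mathcal A$ is the symmetric block matrix with zero diagonal blocks and upper blocks $w_{bc}\Ahat_{bc}$. The first entry of the minimum bounds $\Fhat^\star$ because a stacked feasible $v$ has $\|v\|^2=B$ and $2\Fhat(v)=v^\top\mathcal Av$. The second bounds it term by term.

The proof uses optimality only to compare the fit with the true directions. That comparison is standard in synchronization \citep[Section~4.1]{BBS2017}. When $E_{bc}=0$, the lower bound in \eqref{eq:pair} is a rectangular, one-component analogue of the curvature lemma of \citet{VuLei2013}.

\begin{example}[Both constants are sharp]
Let $B=2$, $w_{12}=1$, $A^0_{12}=\diag(1,0)$, and $\Ahat_{12}=\diag(1-\varepsilon,\varepsilon)$ with $0\le\varepsilon\le1/2$. Then $\Delta=\varepsilon$, and $u_1=u_2=(0,1)^\top$ has gap $\eta=1-2\varepsilon$. With $\theta_{12}=1$, all three members of \eqref{eq:recovery} equal two. The endpoints $\varepsilon=0$ and $\varepsilon=1/2$ show that neither coefficient can be reduced.
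\end{example}

\subsection{Relative orientation and a linear rate}
The loss $L(u)$ also records whether the blocks have consistent signs. The following consequence is not needed for \eqref{eq:main}.

Suppose that the graph with edges $a_{bc}>0$ is connected. Its algebraic connectivity $\ell>0$ is the largest constant such that $\sum_{b<c}a_{bc}(x_b-x_c)^2\ge\ell\sum_b(x_b-\bar x)^2$ for all $x\in\R^B$, where $\bar x$ is the average entry. Put $\mu=\min\{\ell,D_1,\ldots,D_B\}$.

\begin{corollary}[Distance up to a global sign]
\label{cor:sign}
In the setting of Theorem~\ref{thm:main} with a connected graph, let $\rho=\min_{\tau=\pm1}(\sum_b\|u_b-\tau\lambda_b\|^2)^{1/2}$. Then
\begin{equation}
\rho^2\le\frac{8\Delta+4\eta}{\mu},
\qquad
\rho\le\frac{4\sqrt2\,\Delta}{\mu}+2\sqrt{\frac\eta\mu}.
\label{eq:sign}
\end{equation}
In particular, the population maximizers are exactly $\lambda$ and $-\lambda$.
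\end{corollary}
\begin{proof}
Since $\rho^2=2B(1-|\bar t|)$ and $|\bar t|\le1$,
\[
2L(u)=\sum_{b<c}a_{bc}(t_b-t_c)^2+\sum_bD_b(1-t_b^2)
\ge\mu B(1-\bar t^{\,2})\ge\mu\rho^2/2.
\]
Theorem~\ref{thm:main} now gives the first bound. For the minimizing sign $\tau$, the error term in \eqref{eq:pair} equals
\[
(\tau\lambda_b-u_b)^\top E_{bc}u_c+\tau\lambda_b^\top E_{bc}(\tau\lambda_c-u_c),
\]
which is at least $-\sqrt2\rho\|E_{bc}\|$. Summing \eqref{eq:pair} therefore gives $\mu\rho^2/4\le L(u)\le\eta+\sqrt2\Delta\rho$. The second bound follows because $\rho^2\le\alpha\rho+\beta$ implies $\rho\le\alpha+\sqrt\beta$ for $\alpha,\beta\ge0$. Finally, take $\Delta=\eta=0$ and note that the objective is unchanged by $u\mapsto-u$.
\end{proof}

The first bound and its derivation from $L(u)$ are those of MQZ (Corollary~6.6). The second uses the familiar device of bounding the noise term by the distance being estimated, as in \citet{VuLei2013} and \citet{BBS2017}. Unlike the blockwise linear bound in Proposition~6.7 of MQZ, it does not require stationarity.

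\section{Later components and deflation}
\label{sec:deflation}
Once the earlier factors have been removed, the next factor is the leading singular pair of every residual matrix. The weaker factors belong to the remainder in \eqref{eq:model}, so Theorem~\ref{thm:main} applies as it stands.

\begin{assumption}[Ordered factors, as in MQZ]
\label{ass:factors}
Each block has orthonormal vectors $\lambda_{b,1},\ldots,\lambda_{b,r}$, and
\[
A^0_{bc}=\omega_{bc}\sum_{j=1}^r\theta_j\lambda_{b,j}\lambda_{c,j}^\top,
\qquad\omega_{bc}\ge0,\qquad\theta_1>\cdots>\theta_r>\theta_{r+1}=0.
\]
The graph with edges $w_{bc}\omega_{bc}>0$ is connected, with degrees $d_b=\sum_{c\ne b}w_{bc}\omega_{bc}$.
\end{assumption}

Fix $1\le k\le r$. Let $\Pi_b=I-\sum_{j<k}\lambda_{b,j}\lambda_{b,j}^\top$, let $\widehat\Pi_b$ be any orthogonal projector of the same rank, and put $e_{b,k}=\|\widehat\Pi_b-\Pi_b\|$. Define $\Fhat_k$ and $\Delta_k$ by \eqref{eq:objective}, using the sample matrices $\widehat\Pi_b\Ahat_{bc}\widehat\Pi_c$ and the population matrices $\Pi_bA^0_{bc}\Pi_c$.

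\begin{corollary}[Recovery at every order]
\label{cor:deflation}
Under Assumption~\ref{ass:factors}, let $u$ be feasible, with $\Fhat_k(u)$ within $\eta_k$ of the maximum. The maximum may be taken over all feasible points or over those whose blocks lie in the ranges of the $\widehat\Pi_b$. Then
\begin{equation}
\sum_bd_b\sin^2\angle(u_b,\lambda_{b,k})\le\frac{4\Delta_k+2\eta_k}{\theta_k-\theta_{k+1}},
\qquad
\Delta_k\le\Delta+\sum_{b<c}w_{bc}(e_{b,k}+e_{c,k})\|A^0_{bc}\|.
\label{eq:deflation}
\end{equation}
\end{corollary}
\begin{proof}
The expression $\Pi_bA^0_{bc}\Pi_c=\omega_{bc}\sum_{j\ge k}\theta_j\lambda_{b,j}\lambda_{c,j}^\top$ is a singular value decomposition. Thus Assumption~\ref{ass:coherent} holds with $\lambda_b=\lambda_{b,k}$ and $\theta_{bc}=\omega_{bc}(\theta_k-\theta_{k+1})$, and Theorem~\ref{thm:main} gives the first bound for the unrestricted maximum.

The restricted maximum has the same value. As a function of one block $v_b$, the objective is $g^\top v_b$ plus a constant, with $g$ in the range of $\widehat\Pi_b$. That range has dimension $p_b-k+1\ge1$, so it contains a maximizing unit vector. The blocks can therefore be moved into their ranges one at a time without lowering the objective.

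The second bound follows by taking norms in
\[
\widehat\Pi_b\Ahat_{bc}\widehat\Pi_c-\Pi_bA^0_{bc}\Pi_c
=\widehat\Pi_bE_{bc}\widehat\Pi_c
+(\widehat\Pi_b-\Pi_b)A^0_{bc}\widehat\Pi_c
+\Pi_bA^0_{bc}(\widehat\Pi_c-\Pi_c).\qedhere
\]
\end{proof}

This is Corollary~7.5 of MQZ, and the two elementary observations about projectors follow their treatment. Their population result, Theorem~7.3, is now a consequence. Take $\Ahat_{bc}=A^0_{bc}$ and $\widehat\Pi_b=\Pi_b$, and let $\eta_k$ be the actual gap of $u$. Then \eqref{eq:deflation} is their growth inequality, and Corollary~\ref{cor:sign} identifies the maximizers.

\begin{remark}[Linear error propagation]
Suppose the fits $u^{(1)},u^{(2)},\ldots$ are orthonormal within each block, and stage $k$ uses $\widehat\Pi_b=I-\sum_{j<k}u_b^{(j)}u_b^{(j)\top}$. Let $\rho_k$ and $\mu_k$ be the quantities of Corollary~\ref{cor:sign} at that stage. For unit vectors, $\|xx^\top-yy^\top\|=\sin\angle(x,y)\le\|x\pm y\|$, so $e_{b,k}\le\sum_{j<k}\rho_j$. Since $\|A^0_{bc}\|=\omega_{bc}\theta_1$, the second bounds in \eqref{eq:sign} and \eqref{eq:deflation} give
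\[
\rho_k\le\frac{4\sqrt2}{\mu_k}\Bigl\{\Delta+\theta_1\Bigl(\sum_bd_b\Bigr)\sum_{j<k}\rho_j\Bigr\}+2\sqrt{\frac{\eta_k}{\mu_k}}.
\]
By induction, $\rho_k\le C_k(\Delta+\max_{j\le k}\sqrt{\eta_j})$, where $C_k$ depends only on $k$, the weights, and the population model. The recursion in Remark~7.7 of MQZ takes a square root at each stage and gives order $\Delta^{1/2^k}$ as $\Delta\to0$, even with zero optimization gaps.
\end{remark}

\section{Discussion}
\label{sec:discussion}
Table~\ref{tab:comparison} lists what each proof requires. For the rank-one theorem in isolation, we claim only a shorter form of the same objective comparison. For the theorem at general order, the aligned remainder replaces the factor expansion, the separate growth theorem, and the second comparison. It also weakens the hypothesis of Theorem~\ref{thm:main}, since the nonleading singular vectors and singular values need not be related across pairs.

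\begin{table}[!htb]
\caption{Ingredients of the recovery proofs.}
\label{tab:comparison}
\small
\begin{tabularx}{\textwidth}{>{\raggedright\arraybackslash}p{0.2\textwidth}YY}
\toprule
Result in MQZ & Original argument & Present argument\\
\midrule
Theorem 4.1 & Wedin's theorem, Weyl's inequality, and a boundary case & One residual estimate, proved directly and added to its mirror image\\
\addlinespace
Theorem 6.3 & Population loss identity, then comparison of the two optimization problems & Equation~\eqref{eq:pair}, summed over pairs\\
\addlinespace
Theorem 7.3 and Corollary 7.5 & Expansion in factor coordinates, a second growth inequality, a second comparison, and projector estimates & The same sum, and the same projector estimates\\
\bottomrule
\end{tabularx}
\end{table}

Because the bounds are deterministic, they hold with $r_\alpha$ in place of $\Delta$ on any event $\{\Delta\le r_\alpha\}$. Obtaining such an event requires a sampling model. We have not revisited the null distributions and variance formulas of MQZ or their analysis of cyclic updates.

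\section*{Use of language models}
The text and proofs of this paper were produced by a language model, Claude.

\end{document}
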